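# Limits of regression on depth-trimmed residuals: a threshold at two MADs

Claude

*Autonomous unpublished manuscript*

## Abstract

The least sum of squares of trimmed residuals (LST) estimator discards the residuals lying more than $\alpha$ median absolute deviations (MADs) from their median, and minimizes the sum of squares of the others. We ask what can be achieved when the sum of squares is replaced by any other criterion. For normal covariates in fixed dimension, with errors independent of them, the answer changes at $\alpha=2$.

For $1\le\alpha<2$, there is a monotone log-concave error density at which no criterion computed from the retained residuals and their centered covariates locates the slope faster than $(\log n)^{-1/2}$. For $\alpha\le1.44$ the exponential density is an example. A simple criterion attains this rate at every log-concave density. A second monotone density makes all continuous criteria of the retained residuals that increase with scale inconsistent at once.

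For $\alpha\ge2$, one such criterion has a consistent slope at every error density. For $\alpha>2$, a smoothed version has a root-$n$ consistent slope at every log-concave density with a unique mode.

LST itself is inconsistent at some unimodal density for every $\alpha\ge1$. At its default $\alpha=1$, this happens for $\chi^2_1$ and Pareto errors.

**Running title:** limits of depth-trimmed regression.

## 1 Introduction

Consider independent observations from the linear model
$$y_i=a_0+x_i'b_0+e_i,\qquad i=1,\dots,n,$$
with $x_i\in\mathbb R^d$ and $p=d+1\ge2$ parameters. A candidate $\beta=(a,b)$ has residuals $r_i=r_i(\beta)=y_i-a-x_i'b$.

Many robust estimators minimize a measure of the size of these residuals. Examples are the least median of squares (LMS) and least trimmed squares (LTS) estimators (Rousseeuw (1984)) and S-estimators (Rousseeuw and Yohai (1984)). Symmetry of the errors should not be needed for the slope, because a wrong slope adds independent noise to the errors. Fasano, Maronna, Sued and Yohai (2012) (FMSY12) confirm this for S- and MM-estimators at unimodal densities.

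Zuo and Zuo (2023) (ZZ23) proposed to trim first. They keep the residuals within $\alpha$ MADs of their median and minimize the sum of their squares. The resulting LST estimator has asymptotic breakdown point 50%. ZZ23 state that it is Fisher consistent, strongly consistent and root-$n$ consistent for all $\alpha\ge1$, without assuming symmetry. They also suggest winsorized and weighted versions for future study.

How far can this approach be improved by a better choice of criterion? A small calculation shows that trimming can remove all evidence of a wrong slope.

**Example 1.1** Let $e$ be standard exponential, let $x=\pm1$ with equal probabilities, and let $\beta_0=0$. The median of $e$ is $\log2$ and its MAD is $\log\frac{1+\sqrt5}2$. So $\alpha=1$ retains approximately the interval $[0.212,1.174]$. For a wrong slope $b$,
$$P(e-bx>t)=e^{-(t-\log\cosh b)},\qquad t\ge|b|.$$
When $|b|\le0.2$, the retained part of the residual distribution is therefore an exact translate of the one at the true slope. After the intercept is adjusted, no function of that part can tell the two slopes apart. LMS can, because the shortest half $[0,\log2]$ reaches the edge of the support, where the added noise is visible. ∎

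With normal covariates we obtain the following picture. Here $\mathcal L$ is the class of log-concave densities with a unique mode, that is, with no flat top.

| | $1\le\alpha<2$ | $\alpha=2$ | $\alpha>2$ |
|---|---|---|---|
| Is some scale criterion (Definition 2.2) consistent at every error density? | no | yes | yes |
| Best slope rate that a trimmed criterion (Definition 2.1) attains throughout $\mathcal L$ | exactly $(\log n)^{-1/2}$ | $n^{-1/4}$ or faster | $n^{-1/2}$ |

Section 2 defines the two classes of criteria. Section 3 proves the first row of the table and treats LST itself. Section 4 proves the second row. Section 5 discusses earlier work and the scope of the results. The longer proofs are in the Appendix. Results of ZZ23 are numbered as in arXiv:2202.10329.

## 2 Criteria based on trimmed residuals

### 2.1 The trimming scheme

Throughout, $d$ and $\alpha\ge1$ are fixed, $n>2p$, and we assume

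**(M)** the pairs $(x_i,e_i)$ are i.i.d., $x_i\sim N(0,I_d)$, and $e_i$ is independent of $x_i$, with distribution function $F$ and density $f$.

Any nonsingular normal design reduces to this one by an affine change of $x$. We write $\xi$ for a standard normal variable independent of $e$, and $\Phi$ for its distribution function.

Let $m_n(\beta)$ and $\sigma_n(\beta)$ be the median and MAD of the residuals. For even $n$, the two middle values are averaged. The retained indices are
$$I(\beta)=\{i:|r_i-m_n|\le\alpha\sigma_n\}.$$
Let $N^-$ and $N^+$ count the residuals trimmed below and above. Almost surely no hyperplane contains more than $p$ observations, so $\sigma_n(\beta)>0$ for all $\beta$.

Put $h=\lfloor n/2\rfloor+1$, and let $\sigma_n^+$ be the $h$th smallest of the $|r_i-m_n|$. Then $\sigma_n\le\sigma_n^+\le2\sigma_n$.

**Lemma 2.1** Suppose that residuals outside $[m_n-\alpha\sigma_n^+,m_n+\alpha\sigma_n^+]$ are moved, each staying outside this interval and on the same side. Then $m_n,\sigma_n,I,N^-$ and $N^+$ do not change.

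**Proof:** The middle order statistics lie in the interval and keep their ranks, so $m_n$ is unchanged. The $h$ smallest deviations from $m_n$ are then unchanged, and they determine $\sigma_n$. The rest follows. ∎

For a distribution $G$ with unique median $m$ and MAD $\sigma$, we call $W(G)=[m-\alpha\sigma,m+\alpha\sigma]$ its *window*.

### 2.2 Definition and properties of the criteria

**Definition 2.1** A *trimmed criterion* is a function
$$Q_n(\beta)=S_n\Big(m_n,\ \sigma_n,\ N^-,\ N^+,\ (x_i-\bar x_I,\ r_i)_{i\in I(\beta)}\Big),$$
where $\bar x_I$ is the mean of the retained covariates and $S_n$ is any Borel function.

The function $S_n$ may be discontinuous, may vary with $n$, and may be designed with knowledge of $F$. Examples are

1. the LST objective $n^{-1}\sum_{i\in I}r_i^2$;
2. its winsorized version, which adds $\{N^-(m_n-\alpha\sigma_n)^2+N^+(m_n+\alpha\sigma_n)^2\}/n$;
3. the weighted version $n^{-1}\sum r_i^2w(|r_i-m_n|/\sigma_n)$, where $w$ is bounded, nonincreasing, positive near $0$ and zero beyond $\alpha$;
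4. $(\sum_Ir_i)^2+\|\sum_I(x_i-\bar x_I)r_i\|^2$, whose zeros are the solutions of the estimating equations of ZZ23.

A general criterion may have no minimizer or several. We say that $Q_n$ *locates the slope within $\rho$* if some $\beta$ with $\|b-b_0\|\le\rho$ satisfies $Q_n(\beta)<Q_n(\tilde\beta)$ for all $\tilde\beta$ with $\|\tilde b-b_0\|>\rho$. When minimizers exist, this says exactly that all their slopes are within $\rho$ of $b_0$. Such events can be written in terms of infima and whether they are attained, so they are measurable in the completed probability space.

The criteria $Q_n$ *have rate $\rho_n$* at $f$ if
$$\lim_{C\to\infty}\liminf_{n\to\infty}P(Q_n\text{ locates the slope within }C\rho_n)=1.$$

For consistency we use criteria that have a population version. Let $\mathcal D$ be the class of continuous distribution functions $G$ that increase strictly on $\{0<G<1\}$.

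**Definition 2.2** A *scale criterion* is $Q_n(\beta)=S(F_{n,\beta})$, where $F_{n,\beta}$ is the empirical distribution of the residuals. Here $S$ is a real functional, defined on $\mathcal D$ and on empirical distributions, such that for every $G\in\mathcal D$:

**(C1)** $S(\tilde G)=S(G)$ if $\tilde G\in\mathcal D$ and the two distribution functions agree on a neighborhood of $W(G)$;

**(C2)** $S(G(\cdot/\lambda))<S(G)$ for $0<\lambda<1$;

**(C3)** $S(G_k)\to S(G)$ whenever $G_k\to G$ weakly.

Thus $S$ ignores the positions of the trimmed residuals, prefers smaller residuals, and is continuous. Examples 1–3 are scale criteria, since the median and MAD are weakly continuous at members of $\mathcal D$.

Write $Q(\beta)$ for the value of $S$ at the distribution of $r_1(\beta)$. Every criterion above is unchanged when a linear function is added to both the responses and the fit. We therefore take $\beta_0=0$ in all proofs.

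**Lemma 2.2** Let $Q_n$ be a scale criterion and $F\in\mathcal D$. Suppose that no point $(a,b_0)$ minimizes $Q$. Then for every $M<\infty$ there is an $\eta>0$ such that, almost surely for all large $n$,
$$\inf_{|a-a_0|\le M,\ \|b-b_0\|\le\eta}Q_n(a,b)>\inf_\beta Q_n(\beta)+\eta.\tag{1}$$

**Proof:** Every residual distribution belongs to $\mathcal D$, so $Q$ is continuous. Choose $\beta_1$ with $Q(\beta_1)<\min_{|a|\le M}Q(a,0)$. For small $\eta$, we have $Q>Q(\beta_1)+2\eta$ on the set in (1).

Almost surely the empirical law of $(x_i,y_i)$ converges weakly. On that event, (C3) gives $Q_n(\beta_n)\to Q(\beta)$ whenever $\beta_n\to\beta$. Hence $Q_n\to Q$ uniformly on compact sets, and (1) follows. ∎

When (1) holds for every $M$, no sequence of minimizers, or of minimizers up to $o(1)$, has a limit point with the true slope.

## 3 Consistency

### 3.1 Trimming at fewer than two MADs

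We construct an error distribution whose retained part is exactly *contracted* when normal noise is added.

**Lemma 3.1** Let $1\le\alpha<2$. There are a number $\tau\in(0,1)$ and a density $f$, supported on a bounded interval and smooth and strictly decreasing there, such that with $\lambda=\sqrt{1-\tau^2}$,
$$P\big((e+\tau\xi)/\lambda\le t\big)=F(t)\quad\text{for all $t$ in a neighborhood of }W(F).$$

**Proof:** See the Appendix. ∎

**Theorem 3.1** Assume (M), let $1\le\alpha<2$, and let $f$ be the density of Lemma 3.1. Then, for every scale criterion, no point with slope $b_0$ minimizes $Q$, and the conclusion (1) of Lemma 2.2 holds.

**Proof:** Take $\|b_1\|=\tau$ and put $\tilde e=(e-x'b_1)/\lambda$. The residual at $(\lambda a,b_1)$ is $\lambda(\tilde e-a)$. Identifying random variables with their laws, (C2) and then (C1) give
$$Q(\lambda a,b_1)=S(\lambda(\tilde e-a))<S(\tilde e-a)=S(e-a)=Q(a,0)$$
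for every $a$. Apply Lemma 2.2. ∎

The density depends only on $\alpha$. It defeats LST, its winsorized version and all the weighted versions in Example 3 simultaneously.

### 3.2 Trimming at two MADs or more

Let $K$ be one of the kernels
$$K_0(t)=\mathbb 1(|t|\le1)\quad(\alpha\ge2),\qquad K_1(t)=\Big[1-\Big(\frac{(|t|-1)_+}{\alpha/2-1}\Big)^3\Big]_+^3\quad(\alpha>2).$$
Both equal one on $[-1,1]$ and vanish outside $[-\alpha/2,\alpha/2]$. The kernel $K_1$ is log-concave and twice continuously differentiable. Define
$$Q_n^K(\beta)=\inf\Big\{s>0:\sum_{i\in I(\beta)}K(r_i/s)\ge h\Big\}.$$
This is a trimmed criterion, and it is finite because $\sigma_n^+\le2\sigma_n$.

Let $s_n(\beta)$ be the same infimum with the sum taken over all $i$. Minimizing $s_n$ gives LMS for $K_0$ and an S-estimator for $K_1$. The function $s_n$ is lower semicontinuous and tends to infinity with $|a|$, so $\min_as_n(a,b)$ is attained for each $b$.

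**Lemma 3.2** Let $\alpha\ge2$. Then $Q_n^K\ge s_n$, with equality at every $(a,b)$ such that $a$ minimizes $s_n(\cdot,b)$. In particular, $Q_n^K$ and $s_n$ have the same minimizers.

**Proof:** The inequality is clear. Any two of the $h$ residuals closest to $m_n$ differ by at most the sum of the $h$th and $(h-1)$th smallest deviations. That sum is at most $2\sigma_n$ for either parity of $n$. So an optimal intercept has $s_n\le\sigma_n$.

At this intercept $\sum_iK(r_i/s_n)\ge h$. The interval $[-\alpha s_n/2,\alpha s_n/2]$ therefore holds at least $h$ residuals, and hence contains $m_n$. Its length is at most $\alpha\sigma_n$. Thus every residual with $K(r_i/s_n)>0$ is retained. ∎

**Theorem 3.2** Assume (M) with any density $f$, and let $\alpha\ge2$. Then $Q_n^{K_0}$ is a scale criterion. Almost surely it has minimizers for all large $n$, they remain bounded, and their slopes converge to $b_0$.

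**Proof:** See the Appendix. ∎

### 3.3 The LST estimator

The sum of squares fails on both sides of the threshold. At the default $\alpha=1$ it fails at familiar distributions.

**Theorem 3.3** Assume (M) and one of the following.

**(i)** $\alpha=1$, $F\in\mathcal D$, and $f$ is positive and $C^2$ near $W(F)$. The function $\psi=-f'/f$ is positive, strictly decreasing and convex on $W(F)$.

**(ii)** $1\le\alpha<2$ and $f$ is the density of Lemma 3.1.

**(iii)** $\alpha=2$ and $f$ is uniform on $[-c,c]$; or $\alpha>2$ and $f$ is the standard normal density truncated to $[-c,c]$, with $c$ chosen so that $W(F)=[-c,c]$.

Then the LST slope is not Fisher consistent. Moreover, for some $\eta>0$, almost surely for all large $n$, every $\beta$ whose LST objective is within $\eta$ of the infimum has $\|b-b_0\|>\eta$.

**Proof:** See the Appendix. ∎

**Remarks 3.1**

**(I)** Case (i) includes all Pareto distributions, and the gamma and Weibull distributions with shape below one. In particular it includes $\chi_1^2$.

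**(II)** After a shift of the errors, these examples satisfy assumptions (A1)–(A3) of ZZ23. Theorems 4.1 and 4.2 there thus need further assumptions for every $\alpha\ge1$. The gap is in their Lemma 3.2, which obtains convexity of $Q$ by differentiating under the integral sign. This omits the contribution of the moving endpoints of the window.

## 4 Rates of convergence

### 4.1 A logarithmic lower bound

The next bound requires no continuity or monotonicity of the criterion.

**Theorem 4.1** Assume (M). Suppose that $f(t)=ce^{-\theta t}$ on a neighborhood of $W(F)$, for some $c>0$ and $\theta\in\mathbb R$. There is a constant $C=C(F,\alpha,d)$ such that, for every $n>2p$, every trimmed criterion and every $\rho>0$,
$$P(Q_n\text{ locates the slope within }\rho)\le C\big(\rho\sqrt{\log n}\big)^d+Cn^{-2}.$$

**Proof:** See the Appendix. ∎

The proof shows that, up to a change of intercept, $Q_n$ is nearly a stationary random field in $b$ on a ball with radius of order $(\log n)^{-1/2}$. Its minimizers therefore cannot concentrate at the center.

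**Remarks 4.1**

**(I)** By Example 1.1, the exponential density satisfies the hypothesis when $\alpha<\log2/\log\frac{1+\sqrt5}2=1.4404\ldots$.

**(II)** For any $\alpha<2$, take the exponential density truncated to $(0,\ell)$. It belongs to $\mathcal L$. As $\ell\to0$, the law of $e/\ell$ tends to the uniform law on $(0,1)$, whose window $[\frac12-\frac\alpha4,\frac12+\frac\alpha4]$ lies inside $(0,1)$. So the hypothesis holds for small $\ell$.

**(III)** In (II), the mean of $e$ exceeds its conditional mean on the window. Moving some of the mass below the window further left makes the two equal, and a shift makes both zero. Assumptions (A0)–(A4) of ZZ23 then hold. Their root-$n$ result (Theorem 4.3 there) therefore fails for every $\alpha\in[1,2)$, and no other trimmed criterion restores it.

### 4.2 Attainable rates

**Theorem 4.2** Assume (M) with $f$ log-concave. The criterion $Q_n=\sigma_n+|m_n|$, which is a trimmed criterion for every $\alpha\ge1$, has rate $(\log n)^{-1/2}$.

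**Proof:** See the Appendix. ∎

**Theorem 4.3** Assume (M) with $f\in\mathcal L$.

**(i)** If $\alpha\ge2$, then $Q_n^{K_0}$ has rate $n^{-1/4}$.

**(ii)** If $\alpha>2$, then $Q_n^{K_1}$ has rate $n^{-1/2}$.

**Proof:** See the Appendix. ∎

Theorems 4.1–4.3 and Remark 4.1(II) give the following.

**Corollary 4.1** Under (M), some sequence of trimmed criteria has a polynomial rate at every $f\in\mathcal L$ if and only if $\alpha\ge2$. For $1\le\alpha<2$, the fastest rate attainable throughout $\mathcal L$ is $(\log n)^{-1/2}$. ∎

## 5 Final discussions

**Why two MADs** An interval containing more than half of the residuals contains their median. The shortest such interval has length at most two MADs, so it survives trimming when $\alpha\ge2$. For the uniform distribution, two MADs reach exactly to the ends of the support. A narrower window can lie inside a nearly flat stretch of the density, where added noise may translate or even contract what is retained.

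**Related work** The theory of LST is pursued in Zuo (2022), and its efficiency is studied by simulation in Zuo and Zuo (2025). Earlier limits for whole classes of robust regression estimators concern efficiency (Hössjer (1992)) or contamination bias (Yohai and Zamar (1993)). The limits here concern consistency and rates in the uncontaminated model. Rousseeuw and Croux (1993) already criticized the MAD for its symmetric view of dispersion.

The closest work to Theorems 3.2 and 4.3 is FMSY12, which proves asymptotic normality of S-estimators at asymmetric unimodal densities. Our kernels have a flat top and fall outside its conditions, so we give proofs. The new point on this side of the threshold is Lemma 3.2. The exponent in Theorem 4.3(i) is not meant to be sharp: under further regularity LMS has rate $n^{-1/3}$ (Davies (1990), Kim and Pollard (1990)).

**Sources of the techniques** The invariance behind Theorem 4.1 is that of Gaussian particle systems with exponential intensity (Brown and Resnick (1977), Kabluchko, Schlather and de Haan (2009), Kabluchko (2010)). Samorodnitsky and Shen (2013) study how stationarity spreads out the location of an extremum. Lemma 3.1 starts from the classical scale function of the Ornstein–Uhlenbeck process. Theorem 4.2 quantifies the fact that independent noise spreads the quantiles of a log-concave law (Lewis and Thompson (1981)).

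**Scope and open problems** The lower bounds are worst-case over error densities and say nothing about normal errors. They do not cover weights that stay positive beyond the window, or procedures that use the trimmed observations to select a starting value or break ties. It remains open how the threshold changes for heavy-tailed covariates, and whether the rate $n^{-1/2}$ is attainable throughout $\mathcal L$ at $\alpha=2$.

## Appendix: main proofs

Constants may change from line to line and do not depend on $n$. Let $P_n$ be the empirical law of $(x_i,y_i)$, and put
$$\Delta_n=\sup\big|(P_n-P)\{y-x'b\in J\}\big|,$$
where the supremum is over all $b$ and all intervals $J$.

We use the standard fact that, over a suitably measurable VC-subgraph class with square-integrable envelope, $\sup|P_n-P|$ tends to zero almost surely and is $O_p(n^{-1/2})$ (van der Vaart and Wellner (1996), Sections 2.4–2.6). In particular this holds for $\Delta_n$.

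### Proof of Lemma 3.1

Let $F_0$ have density $ce^{t^2/2}$ on $\Omega=(-1-\ell,-1)$. As in Remark 4.1(II), fix $\ell\le1/2$ so small that $W(F_0)\subset\Omega$. Define
$$Tg(t)=E\,g(\lambda t+\tau\xi).$$
We need a distribution function $F$ with $TF=F$ near $W(F)$.

Put $H(t)=c\int_{-1-\ell}^te^{w^2/2}dw$ for $t\in\mathbb R$, so that $H=F_0$ on $\Omega$. Since $H-H(0)$ is odd, $TH(0)=H(0)$. A Gaussian integral gives
$$(TH)'(t)=c\lambda\,Ee^{(\lambda t+\tau\xi)^2/2}=ce^{t^2/2}.$$
Hence $TH=H$. It remains to correct for the truncation to $\Omega$.

Choose a smooth $\chi$ with $0\le\chi\le1$, equal to one on an open interval $V\supset W(F_0)$ and supported in a compact interval $J\subset\Omega$. Put
$$g=\chi\,(TF_0-F_0)=\chi\,T(F_0-H).$$
The function $F_0-H$ vanishes on $\Omega$ and is bounded in absolute value by $Ce^{t^2}$. For small $\tau$, the set $\lambda J$ stays a fixed distance $\delta>0$ from the complement of $\Omega$. Differentiating the Gaussian kernel gives
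$$\|g\|_{C^2}\le C\tau^{-2}E\big[(1+\xi^2)e^{2\tau^2\xi^2};\ |\xi|\ge\delta/\tau\big].$$
As $\tau\to0$, this is $O(\tau^k)$ for every $k$.

On bounded functions supported in $J$, the operator $\chi T$ has supremum norm at most one. For $k_0=\lceil\tau^{-2}\rceil$, its $k_0$th power has norm at most
$$\sup_tP\Big(\lambda^{k_0}t+\sqrt{1-\lambda^{2k_0}}\,\xi\in J\Big)\le\frac{\ell}{\sqrt{2\pi(1-e^{-1})}}\le\frac12.$$
Consequently $D=\sum_{k\ge0}(\chi T)^kg$ converges, $\|D\|_\infty\le2k_0\|g\|_\infty$, and
$$D=\chi TD+g.\tag{2}$$
Since $\|TD\|_{C^2}\le C\tau^{-2}\|D\|_\infty$, equation (2) shows that $D$ is smooth, is supported in $J$, and has $\|D\|_{C^2}\to0$ as $\tau\to0$.

On $\Omega$ we have $F_0'\ge c$ and $F_0''\le-c$. For small $\tau$, therefore, $F=F_0+D$ is a distribution function with a positive, smooth, strictly decreasing density on $\Omega$, and $W(F)\subset V$. On $V$, equation (2) reads $F=TF$. ∎

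### Proof of Theorem 3.2

The functional is $S(G)=\inf\{s:G(W(G)\cap[-s,s])>1/2\}$, where $G$ also denotes the measure. Properties (C1) and (C2) are immediate. For $G\in\mathcal D$ we have $G(W(G))>1/2$, and $s\mapsto G(W(G)\cap[-s,s])$ is continuous and crosses $1/2$ strictly. This gives (C3).

The rest of the argument applies to both kernels. Put
$$M_n(a,b,s)=\frac1n\sum_iK\big(r_i(a,b)/s\big),\qquad g_s(u)=EK\big((e-u)/s\big),\qquad\gamma(s)=\max_ug_s(u).$$
The expectation of $M_n$ is $M(a,b,s)=Eg_s(a+\|b\|\xi)$. The superlevel sets of $K$ are intervals, so $|M_n-M|\le\Delta_n$.

The function $\gamma$ is nondecreasing from $0$ to $1$, and it is continuous because $F$ is uniformly continuous. Thus $\Sigma=\{s:1/4\le\gamma(s)\le3/4\}$ is a compact subset of $(0,\infty)$.

Let $\hat s=\min_as_n(a,0)$ and $B_n=\{\beta:s_n(\beta)\le\hat s\}$. By Lemma 3.2, $Q_n^K$ equals $\hat s$ at a point with slope $0$, and it exceeds $\hat s$ outside $B_n$. It therefore suffices to bound $B_n$.

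By definition,
$$M_n(\beta,\hat s)\ge h/n\quad(\beta\in B_n),\qquad M_n(u,0,s)<h/n\quad(u\in\mathbb R,\ s<\hat s).\tag{3}$$
It follows that $|\gamma(\hat s)-h/n|\le\Delta_n$. So $\hat s\in\Sigma$ for all large $n$, and
$$\gamma(\hat s)-M(\beta,\hat s)\le2\Delta_n\qquad(\beta\in B_n).\tag{4}$$

Choose $U$ such that $g_s(u)\le1/8$ for $|u|\ge U$ and $s\in\Sigma$. Then (4) gives
$$P\big(|a+\|b\|\xi|\ge U\big)\le16\Delta_n\qquad\text{for }(a,b)\in B_n.$$
The left side is at least $\Phi(-U/\|b\|)$, and it is at least $1/2$ if $|a|\ge U$. Since $\Delta_n\to0$ almost surely, the slopes in $B_n$ tend uniformly to zero and the intercepts are eventually bounded by $U$. The closed set $B_n$ is then compact, so minimizers exist. ∎

### Proof of Theorem 3.3

It suffices to show that no $(a,0)$ minimizes $Q$, and then to apply Lemma 2.2. The restriction $|a|\le M$ in (1) can be dropped for LST. Indeed, $Q_n\ge\frac12(|m_n|-\sigma_n)_+^2$, and $m_n(0,b)$ and $\sigma_n(0,b)$ are eventually bounded uniformly over $\|b\|\le1$.

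**(i)** Write $W(F)=[L,R]$, and let $\mu$ be the conditional mean of $e$ on it. Then $\mu$ minimizes $Q(\cdot,0)$. Also $\mu<m=(L+R)/2$, because $f$ decreases on $[L,R]$.

Let $G_\epsilon$ be the distribution function of $e-x'b$, where $\epsilon=\|b\|^2/2$. Taylor expansion gives $G_\epsilon=F+\epsilon f'+o(\epsilon)$ uniformly near $[L,R]$. Hence, uniformly for $u$ near $[F(L),F(R)]$,
$$G_\epsilon^{-1}(u)=F^{-1}(u)+\epsilon\,\psi(F^{-1}(u))+o(\epsilon).$$

The window of $G_\epsilon$ consists of the quantiles with levels in $[u_\epsilon,u_\epsilon+\frac12]$, where $u_\epsilon\to F(L)$ and
$$G_\epsilon^{-1}(u_\epsilon)+G_\epsilon^{-1}(u_\epsilon+\tfrac12)=2G_\epsilon^{-1}(\tfrac12).$$
Thus $u_\epsilon=F(L)+\epsilon\dot u+o(\epsilon)$, where
$$\dot u=-\frac{\psi(L)+\psi(R)-2\psi(m)}{1/f(L)+1/f(R)}\le0$$
by convexity of $\psi$.

Since $Q(\mu,b)=\int_{u_\epsilon}^{u_\epsilon+1/2}(G_\epsilon^{-1}(u)-\mu)^2du$, we obtain
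$$\frac{Q(\mu,b)-Q(\mu,0)}\epsilon\longrightarrow2\int_L^R(t-\mu)\psi(t)f(t)\,dt+\dot u\,\big\{(R-\mu)^2-(L-\mu)^2\big\}.$$
The integral is negative because $\psi$ is strictly decreasing and $\int_L^R(t-\mu)f=0$. The last term is nonpositive because $\mu<m$. So $Q(\mu,b)<Q(\mu,0)$ for small $b\ne0$.

**(ii)** This is Theorem 3.1.

**(iii)** For the truncated normal, the ratio of $c$ to the MAD is continuous in $c$, with limits $2$ and $\infty$. So the required $c$ exists. In both cases $\min_aQ(a,0)=Ee^2$.

Put $\tau=\|b\|$. The variable $e+\tau\xi$ is symmetric, its density is at most $\|f\|_\infty$, and its MAD is $c/\alpha+O(\tau^2)$. Therefore
$$Q(0,b)=E\big[(e+\tau\xi)^2;\ |e+\tau\xi|\le c\big]+O(\tau^2)\le Ee^2-c^2P(|e+\tau\xi|>c)+O(\tau^2).$$
The probability is at least $P(e>c-\tau)\Phi(-1)$, which is at least a positive multiple of $\tau$. So $Q(0,b)<Ee^2$ for small $b\ne0$. ∎

### Proof of Theorem 4.1

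Write $W(F)=[L,R]$. Choose $\delta\in(0,1)$ such that, with
$$t_-=L-(2\alpha+3)\delta,\qquad t_+=R+(2\alpha+3)\delta,$$
we have $f(t)=ce^{-\theta t}$ on $J=[t_--2\delta,t_++2\delta]$. Put $A_n=4\sqrt{\log n}$ and $\varepsilon_n=\delta/A_n$.

By enlarging $C$, we may assume $n$ so large that $\varepsilon_n\le1$, $|\theta|\varepsilon_n^2\le2\delta$ and $|\theta|\le\sqrt{\log n}$. Since $Ee^{\|x\|^2/3+(1+|\theta|)\|x\|}<\infty$,
$$E\big[e^{(1+|\theta|)\|x\|};\ \|x\|>3\sqrt{\log n}\big]\le Cn^{-3}.\tag{5}$$

**Step 1: a symmetry.** For $\|v\|\le\varepsilon_n$, define
$$T_v(x,y)=\big(x+\theta v,\ y-v'x-\theta\|v\|^2/2\big).$$
This map has inverse $T_{-v}$ and Jacobian one, and it preserves $\|x\|^2/2+\theta y$. It therefore preserves the infinite measure $\Pi$ with density $c(2\pi)^{-d/2}e^{-\|x\|^2/2-\theta y}$. The law of $(x,y)$ agrees with $\Pi$ on $\mathbb R^d\times J$.

Apply $T_v$ to each point of a sample $Z$. Differences of covariates do not change, and comparing residuals gives
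$$Q_n(a,b;\,T_vZ)=Q_n\big(a+\theta b'v+\theta\|v\|^2/2,\ b+v;\ Z\big).\tag{6}$$

**Step 2: a coupling.** Define a coding $\Gamma$ of single observations:

- on the box $D=\{\|x\|\le A_n,\ t_-\le y\le t_+\}$, put $\Gamma(x,y)=(x,y)$;
- if $\|x\|\le A_n$ and $y<t_-$ or $y>t_+$, record only "low" or "high";
- if $\|x\|>A_n$, record only "far".

We compare the laws of $\Gamma(x,y)$ and $\Gamma(T_v(x,y))$. They agree on $D$, because both $D$ and $T_{-v}D$ lie in $\mathbb R^d\times J$. By (5), "far" has probability at most $Cn^{-3}$ under both.

For "low", put $w=v'x+\theta\|v\|^2/2$. The second coordinate of $T_v(x,y)$ is below $t_-$ with probability $EF(t_-+w)$. Define
$$\tilde F(t)=F(t_-)+\int_{t_-}^tce^{-\theta z}dz,\qquad t\in\mathbb R.$$
Then $E\tilde F(t_-+w)=F(t_-)$. This follows from $Ee^{-\theta w}=1$ when $\theta\ne0$, and from $Ew=0$ when $\theta=0$.

The functions $F$ and $\tilde F$ agree at $t_-+w$ when $\|x\|\le A_n$. Otherwise they differ there by at most $Ce^{(1+|\theta|)\|x\|}$. By (5), the two probabilities of "low" differ by at most $Cn^{-3}$. The same follows for "high" by subtraction.

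The two coded laws are thus within $Cn^{-3}$ in total variation. Hence $Z$ can be coupled with a sample $\tilde Z$, distributed as $T_vZ$, so that all $n$ codes agree with probability at least $1-Cn^{-2}$.

**Step 3: equal codes give equal criteria.** Call $Z$ *regular* if no observation is far and, at $\beta=0$,
$$[m_n-\alpha\sigma_n^+,m_n+\alpha\sigma_n^+]\subset[L-\delta,R+\delta].$$
The density $f$ is bounded below on $J$. So (5) and the Dvoretzky–Kiefer–Wolfowitz inequality show that $Z$ is regular with probability at least $1-Cn^{-2}$.

Suppose that $Z$ is regular and the codes agree. Passing from $\beta=0$ to $(0,b)$ with $\|b\|\le\varepsilon_n$ moves each residual by at most $\delta$. It therefore moves $m_n$ by at most $\delta$ and $\sigma_n^+$ by at most $2\delta$. The displayed interval stays inside $[t_-+\delta,t_+-\delta]$.

In both samples, the low residuals are below $t_-+\delta$ and the high ones are above $t_+-\delta$. All other observations coincide. By Lemma 2.1,
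$$Q_n(a,b;Z)=Q_n(a,b;\tilde Z)\qquad\text{for all $a$ and all }\|b\|\le\varepsilon_n.\tag{7}$$

**Step 4: packing.** Assume $\rho\le\varepsilon_n/3$, since otherwise the bound is trivial. Let $E_v$ be the event that some $\beta$ with $\|b-v\|\le\rho$ satisfies $Q_n(\beta)<Q_n(\tilde\beta)$ for all $\tilde\beta$ with $\rho<\|\tilde b-v\|\le\varepsilon_n$.

By (6), $E_v$ holds for $Z$ exactly when $E_0$ holds for $T_vZ$. By (7),
$$P(E_v)\ge P(E_0)-Cn^{-2}.$$

Take a maximal set $v_1,\dots,v_k$ in the ball of radius $\varepsilon_n/3$ with pairwise distances greater than $2\rho$. Comparing volumes gives $k\ge(\varepsilon_n/(6\rho))^d$. The balls of radius $\rho$ about these points are disjoint, and each lies within distance $\varepsilon_n$ of every $v_j$.

The events $E_{v_j}$ are therefore disjoint, since the points witnessing two of them would each have a smaller criterion value than the other. Consequently
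$$P(E_0)\le\frac1k+Cn^{-2}\le\Big(\frac{24\rho\sqrt{\log n}}\delta\Big)^d+Cn^{-2}.$$
The event in the theorem is contained in $E_0$. ∎

### Proof of Theorem 4.2

The function $q(u)=f(F^{-1}(u))$ is concave on $(0,1)$, because its right derivative is $(\log f)'(F^{-1}(u))$. Let $G$ and $g$ be the distribution function and density of $e+\tau\xi$, where $\tau=\|b\|>0$.

Fix $t$ and put $u=G(t)$. Let $\Lambda$ be an affine function with $\Lambda\ge q$ and $\Lambda(u)=q(u)$. Then $\Lambda\circ F\ge f$ almost everywhere, and
$$q(u)-g(t)=E\big[\Lambda(F(t-\tau\xi))-f(t-\tau\xi)\big]\ge0.\tag{8}$$

Choose $U$ such that $P(|e|\ge U)\le1/8$ and $f\le\frac12\min_{[1/4,3/4]}q$ outside $(-U,U)$. Suppose $u\in[1/4,3/4]$. Then $|t|\le U+2\tau$, since $\Phi(-2)<1/8$.

As $\Lambda$ is monotone, $\Lambda\circ F\ge q(u)$ on at least one of $(-\infty,-U]$ and $[U,\infty)$. The variable $t-\tau\xi$ falls in each of these with probability at least $2\kappa(\tau)$, where
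$$\kappa(\tau)=\tfrac12\Phi(-2-2U/\tau).$$
So (8) improves to $g(t)\le(1-\kappa(\tau))q(u)$. Taking reciprocals in the two bounds gives
$$(G^{-1})'(u)\ge(F^{-1})'(u)+\frac{\kappa(\tau)}{\|f\|_\infty}\,\mathbb 1\big(\tfrac14\le u\le\tfrac34\big),\qquad0<u<1.\tag{9}$$

Let $m$ and $\sigma$ be the median and MAD of $F$, and put $u_\pm=F(m\pm\sigma)$. Then $u_-<\frac12<u_+$ and $u_+-u_-=\frac12$, so both lie in $(0,1)$. At $\beta=(0,b)$,
$$|G(m_n)-\tfrac12|\le\Delta_n,\qquad G(m_n+\sigma_n)-G(m_n-\sigma_n)\ge\tfrac12-\Delta_n.$$
Hence either $G(m_n+\sigma_n)\ge u_+-\Delta_n$ or $G(m_n-\sigma_n)\le u_-+\Delta_n$.

Integrate (9) over $[\frac12+\Delta_n,u_+-\Delta_n]$ in the first case, and over $[u_-+\Delta_n,\frac12-\Delta_n]$ in the second. For small $\Delta_n$, uniformly in $\beta$, this gives
$$Q_n(\beta)\ge\sigma_n(\beta)\ge\sigma-C\Delta_n+c_1\kappa(\|b\|)$$
with $c_1>0$.

At slope zero, choose the intercept that makes $m_n=0$. There $Q_n\le\sigma+C\Delta_n$, because $f$ is bounded below near $[m-\sigma,m+\sigma]$.

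Finally, $\|b\|>4U/\sqrt{\log n}$ implies $\kappa(\|b\|)\ge n^{-1/8+o(1)}$, whereas $\Delta_n=O_p(n^{-1/2})$. So $Q_n$ locates the slope within $4U/\sqrt{\log n}$ with probability tending to one. ∎

### Proof of Theorem 4.3

We keep the notation of the proof of Theorem 3.2. Let $\psi$ be the right derivative of $-\log f$, which is nondecreasing on the interior of the support. Each $g_s$ is log-concave, being a convolution of log-concave functions.

We first show that, for $s\in\Sigma$, the function $g_s$ has a unique maximizer $a_s$, and that
$$\gamma(s)-g_s(u)\ge c_1\min\{(u-a_s)^2,1\},\tag{10}$$
with $c_1>0$ independent of $s$ and $u$.

**The kernel $K_0$.** Within its support, $f$ is strictly monotone on each side of its mode $t^*$. So the best interval $[a_s-s,a_s+s]$ is unique and is, up to endpoints, a set $\{f\ge\nu\}$. Its mass is at most $3/4$, so it omits $F^{-1}(1/16)$ or $F^{-1}(15/16)$. Thus $\nu\ge\nu_0>0$ uniformly on $\Sigma$.

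Put $s_1=\min\Sigma$. There is a $\psi_0>0$ with $|\psi|\ge\psi_0$ at all points of the support at distance at least $s_1/2$ from $t^*$. Let $0<t<s_1/2$.

- If $t^*\le a_s$, then $f(a_s-s+t)\ge\nu$ and $f(a_s+s+t)\le\nu e^{-\psi_0t}$.
- If $t^*\ge a_s$, then $f(a_s-s+t)\ge\nu e^{\psi_0t}$ and $f(a_s+s+t)\le\nu$.

In both cases $-g_s'(a_s+t)\ge\nu_0(1-e^{-\psi_0t})$ for almost every such $t$. The same argument applies to the left of $a_s$. Integration and unimodality of $g_s$ give (10).

**The kernel $K_1$.** Let $a$ maximize $g_s$, and put $k(t)=K_1((t-a)/s)$. Then $\int k'f=0$. The derivative $k'$ is positive on one open interval to the left of $a$, negative on one to the right, and zero elsewhere.

If the support of $f$ missed one of these intervals, the identity would make it miss both. That would force $\gamma(s)\in\{0,1\}$. So the endpoints of the support satisfy $z_-<a-s$ and $z_+>a+s$. Integration by parts gives
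$$g_s''(a)=k'(z_+)f(z_+-)-k'(z_-)f(z_-+)+\int k'(t)\{\psi(t)-\psi(a)\}f(t)\,dt,$$
where a term at an infinite endpoint is zero. Each of the three summands is nonpositive.

Suppose all three vanish. The integral forces $f(t)=ce^{-\theta t}$ on the part of its support where $k>0$. The boundary terms then force the support to contain $\{k>0\}$. Hence $0=\int k'f=\theta\gamma(s)$. So $\theta=0$ and $f$ has a flat top, contrary to $f\in\mathcal L$.

Thus $g_s''(a)<0$, and the maximizer is unique. The set $\{(s,a_s):s\in\Sigma\}$ is compact and $g_s''(u)$ is jointly continuous. Together with unimodality, this gives (10).

**The rates.** For $(a,b)\in B_n$, put $\zeta^2=(a-a_{\hat s})^2+\|b\|^2$. With probability at least $\Phi(-1)$ over $\xi$, we have $|a-a_{\hat s}+\|b\|\xi|\ge\zeta$. So (10) and (4) give
$$c_2\min(\zeta^2,1)\le\gamma(\hat s)-M(a,b,\hat s)\le2\Delta_n.\tag{11}$$
Therefore $\sup_{B_n}\zeta=O_p(n^{-1/4})$, which proves (i).

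For $K_1$, continuity in $s$ and (3) give $M_n(a,b,\hat s)\ge M_n(a_{\hat s},0,\hat s)$. By the mean value theorem, the middle term of (11) is then at most $\zeta\Delta_n'$, where
$$\Delta_n'=\sup_{\beta,\ s\in\Sigma}\big\|\nabla_\beta(M_n-M)(\beta,s)\big\|.$$
Since $K_1'$ has bounded variation, $\Delta_n'$ is at most a constant times $\sup_H\|(P_n-P)[(1,x')'\mathbb 1_H]\|$, where $H$ ranges over half-spaces. Each coordinate of these functions ranges over a VC-subgraph class with square-integrable envelope, so $\Delta_n'=O_p(n^{-1/2})$.

Thus $\sup_{B_n}\zeta\le\Delta_n'/c_2$ with probability tending to one, which proves (ii). ∎

## References

Brown, B. M. and Resnick, S. I. (1977). Extreme values of independent stochastic processes. *J. Appl. Probab.* 14, 732–739.

Davies, L. (1990). The asymptotics of S-estimators in the linear regression model. *Ann. Statist.* 18, 1651–1675.

Fasano, M. V., Maronna, R. A., Sued, M. and Yohai, V. J. (2012). Continuity and differentiability of regression M functionals. *Bernoulli* 18, 1284–1309.

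Hössjer, O. (1992). On the optimality of S-estimators. *Statist. Probab. Lett.* 14, 413–419.

Kabluchko, Z. (2010). Stationary systems of Gaussian processes. *Ann. Appl. Probab.* 20, 2295–2317.

Kabluchko, Z., Schlather, M. and de Haan, L. (2009). Stationary max-stable fields associated to negative definite functions. *Ann. Probab.* 37, 2042–2065.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18, 191–219.

Lewis, T. and Thompson, J. W. (1981). Dispersive distributions, and the connection between dispersivity and strong unimodality. *J. Appl. Probab.* 18, 76–90.

Rousseeuw, P. J. (1984). Least median of squares regression. *J. Amer. Statist. Assoc.* 79, 871–880.

Rousseeuw, P. J. and Croux, C. (1993). Alternatives to the median absolute deviation. *J. Amer. Statist. Assoc.* 88, 1273–1283.

Rousseeuw, P. J. and Yohai, V. J. (1984). Robust regression by means of S-estimators. In *Robust and Nonlinear Time Series Analysis*, Lecture Notes in Statist. 26, 256–272. Springer.

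Samorodnitsky, G. and Shen, Y. (2013). Is the location of the supremum of a stationary process nearly uniformly distributed? *Ann. Probab.* 41, 3494–3517.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Yohai, V. J. and Zamar, R. H. (1993). A minimax-bias property of the least α-quantile estimates. *Ann. Statist.* 21, 1824–1842.

Zuo, Y. (2022). Asymptotic normality of the least sum of squares of trimmed residuals estimator. arXiv:2204.00700.

Zuo, Y. and Zuo, H. (2023). Least sum of squares of trimmed residuals regression. *Electron. J. Statist.* 17, 2416–2446. arXiv:2202.10329.

Zuo, Y. and Zuo, H. (2025). On the super-efficiency and robustness of the least squares of depth-trimmed regression estimator. arXiv:2501.14791.
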